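# A direct proof of existence theorems for systems of variational inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the existence theorems of Lin, Wang and Chuang for systems of variational inclusion and disclusion problems. As in their work, the index set is arbitrary, the spaces are locally convex, and the constraint maps are compact and suitably semicontinuous, with nonempty closed convex values. The only fixed point theorem used is Brouwer's. No auxiliary inclusion problem is solved, and the assumption that such problems have convex solution sets is thereby removed. An application to a bilevel problem is included.

**Keywords** Systems of variational inclusion problems · Variational disclusion problem · Brouwer fixed point theorem · Discontinuous selection · Bilevel problem

## 1 Introduction

Fix an arbitrary index set $I$. For $i\in I$, let $X_i\subseteq E_i$ and $Y_i\subseteq V_i$ be nonempty convex sets in Hausdorff locally convex spaces, and let $Z_i$ be a real topological vector space. Write $X=\prod_{i\in I}X_i$ and $Y=\prod_{i\in I}Y_i$. We are given multivalued maps $A_i:X\times Y\multimap X_i$, $T_i:X\multimap Y_i$, $G_i:X\times Y\times Y_i\multimap Z_i$ and $H_i:X\times Y\multimap Z_i$. Call $(x,y)\in X\times Y$ *feasible* if
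$$x_i\in A_i(x,y)\quad\text{and}\quad y_i\in T_i(x)\qquad\text{for all } i\in I.$$
We consider four problems, under the names they have in [2].

(**SVIP1**) Find a feasible $(\bar x,\bar y)$ with $0\in G_i(\bar x,\bar y,v)$ for all $i\in I$ and $v\in T_i(\bar x)$.

(**SVDP**) Find a feasible $(\bar x,\bar y)$ with $0\notin G_i(\bar x,\bar y,v)$ for all $i\in I$ and $v\in T_i(\bar x)$.

(**SVIP2**) Find a feasible $(\bar x,\bar y)$ with $G_i(\bar x,\bar y,v)\subseteq H_i(\bar x,\bar y)$ for all $i\in I$ and $v\in T_i(\bar x)$.

(**SVIP5**) Find a feasible $(\bar x,\bar y)$ with $H_i(\bar x,\bar y)\subseteq G_i(\bar x,\bar y,v)$ for all $i\in I$ and $v\in T_i(\bar x)$.

The main result of Lin, Wang and Chuang [2] is an existence theorem in three equivalent forms, for (SVIP1), (SVDP) and (SVIP5): their Theorems 3.1, 3.2 and 3.5. For the proof of the first form they refer to Lin [1], and they deduce the others from it.

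The usual method for such systems has two stages. One first solves the $i$-th problem with the remaining variables frozen, by a result such as Fan's KKM theorem [3]. One then checks that the resulting solution maps are closed and convex valued, and applies a fixed point theorem such as Himmelberg's [4] to their product. Inoan [5] gives this scheme for general relations, and Yang, Xu and Huang [6] use a Himmelberg type theorem for inclusion systems in $L\Gamma$-spaces.

A second method is to regard the system as an abstract economy in the sense of Shafer and Sonnenschein [7]. In locally convex spaces, Tulcea [8] and Tan and Yuan [9] obtain equilibria as limits of equilibria of approximating games. This requires a separate existence theorem for those games.

In this paper we work with an ordinary, possibly discontinuous, selection of the constraint maps. Brouwer's theorem gives an approximate fixed point of the selection, and a cluster point of these approximate fixed points solves the system. We use no KKM theorem, no fixed point or maximal element theorem for multivalued maps, and no continuous selection theorem. The whole argument consists of Lemma 3.1 and Theorem 3.1. Theorems 3.1, 3.2, 3.3 and 3.5 of [2] then follow by substitution, with some of their hypotheses removed.

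Our Theorem 3.1 is a statement of Shafer–Sonnenschein type, and our contribution is its proof. Several ingredients have earlier sources. Lemma 3.1 combines Schauder's finite approximation with a form of Brouwer's theorem for discontinuous functions, in the spirit of Cromme and Diener [10]. Its finite dimensional part amounts to the open version of the KKM lemma, and Park [11] derived Himmelberg's theorem from the KKM principle. Choosing an improving point when one exists goes back to Gale and Mas-Colell [12]. Improvements that persist on a neighborhood are central in Reny [13]. The passage to the limit over neighborhoods of zero is as in [4,8,9].

## 2 Preliminaries

Let $S$ and $S'$ be Hausdorff spaces. A map $\Phi:S\multimap S'$ is *u.s.c.* if $\{s:\Phi(s)\subseteq O\}$ is open for every open $O\subseteq S'$. It is *l.s.c.* if $\{s:\Phi(s)\cap O\neq\emptyset\}$ is open for every such $O$, and *continuous* if it has both properties. It is *closed* if its graph is closed, and *compact* if all its values lie in one compact subset of $S'$.

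We use the elementary fact that a compact map is closed if and only if it is u.s.c. with closed values [14, Theorem 17.11]. Products of closed maps are closed. By Tychonoff's theorem, it follows that any product of compact u.s.c. maps with closed values is compact, closed and u.s.c.

A map $\Phi$ on a convex set is *$\{0\}$-quasiconvex* if, for every point $v$ of any segment $[v^1,v^2]$, the set $\Phi(v)$ contains $\Phi(v^1)$ or $\Phi(v^2)$. It is *$\{0\}$-quasiconvex-like* if instead $\Phi(v)$ is always contained in $\Phi(v^1)$ or in $\Phi(v^2)$. We write $\operatorname{co}$ for the convex hull.

**Theorem 2.1** (Brouwer) *A continuous self-map of a nonempty compact convex subset of a Euclidean space has a fixed point.*

## 3 Existence results for systems of variational inclusion and disclusion problems

The function in the following lemma need not be continuous.

**Lemma 3.1** *Let $D$ be a nonempty convex subset of a Hausdorff locally convex space, $K\subseteq D$ a compact set, $f:D\to K$ any function, and $W$ an open convex symmetric neighborhood of $0$. Then there is $z\in D$ such that*
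$$z\in \operatorname{co}f(N)+W\quad\text{for every neighborhood $N$ of $z$ in $D$.}$$

*Proof* Choose a finite set $B\subseteq K$ with $K\subseteq B+W$, and a function $g:D\to B$ with $g(u)\in f(u)+W$ for all $u$. The topology of the polytope $\Delta=\operatorname{co}B\subseteq D$ is given by a Euclidean metric $d$. For $b\in g(\Delta)$ and $n\ge1$, put
$$\Delta_b=\Delta\cap g^{-1}(b),\qquad \lambda_b^n(u)=\max\{0,\ 1/n-d(u,\Delta_b)\}\quad(u\in\Delta).$$
The sets $\Delta_b$ cover $\Delta$, so $u\mapsto\sum_b\lambda_b^n(u)\,b\big/\sum_b\lambda_b^n(u)$ is a continuous self-map of $\Delta$. By Theorem 2.1 it has a fixed point $z_n$. Thus $z_n\in\operatorname{co}B_n$, where $B_n=\{b\in g(\Delta):d(z_n,\Delta_b)<1/n\}$.

Along a subsequence, $z_n\to z\in\Delta$ and $B_n$ equals a fixed set $B'$. Then $z\in\operatorname{co}B'$, and every neighborhood $N$ of $z$ meets $\Delta_b$ for each $b\in B'$. Hence $z\in\operatorname{co}g(N)\subseteq\operatorname{co}f(N)+W$. □

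In the applications of the next theorem, $P_i(x,y)$ is the set of points $v$ at which the required inclusion or disclusion fails.

**Theorem 3.1** *Assume the following for every $i\in I$:*

(i) *$A_i$ is compact and u.s.c., and its values are nonempty, closed and convex;*

(ii) *$T_i$ is compact and continuous, and its values are nonempty, closed and convex;*

(iii) *$P_i:X\times Y\multimap Y_i$ has open graph, and $y_i\notin\operatorname{co}P_i(x,y)$ for all $(x,y)\in X\times Y$.*

*Then there is a feasible $(\bar x,\bar y)$ with $T_i(\bar x)\cap P_i(\bar x,\bar y)=\emptyset$ for all $i\in I$.*

*Proof* Let $D=X\times Y$. For $z=(x,y)\in D$ write $\pi_i z=y_i$, $T_i(z)=T_i(x)$ and
$$F(z)=\prod_{i\in I}A_i(z)\times\prod_{i\in I}T_i(z).$$
The map $F$ is closed and u.s.c., and its values are nonempty convex subsets of a compact set $K\subseteq D$. Its fixed points are the feasible points. Let $\mathcal W$ be the family of open convex symmetric neighborhoods of $0$ in $\prod_iE_i\times\prod_iV_i$, directed by reverse inclusion.

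*Step 1: a selection.* For $W\in\mathcal W$ put
$$R_i^W(z)=\{v\in T_i(z):\ v\in P_i(z')\text{ for all }z'\in D\cap(z+2W)\}.$$
Since $F(z)$ is a product, we can choose $f_W(z)\in F(z)$ so that, for every $i$,
$$\pi_if_W(z)\in R_i^W(z)\quad\text{whenever }R_i^W(z)\neq\emptyset. \tag{1}$$
Lemma 3.1 gives $z_W\in D$ such that
$$z_W\in\operatorname{co}f_W(N)+W\quad\text{for every neighborhood $N$ of $z_W$ in $D$.} \tag{2}$$

*Step 2: a feasible limit.* Since $F$ is u.s.c., we may take $N=\{z\in D:F(z)\subseteq F(z_W)+W\}$ in (2). The set $F(z_W)+W$ is convex, so $z_W\in k_W+2W$ for some $k_W\in F(z_W)\subseteq K$. Along a subnet, $k_W\to\bar z\in K$, and hence also $z_W\to\bar z$. As $F$ is closed, $\bar z\in F(\bar z)$.

*Step 3: the limit is a solution.* Suppose that $v\in T_i(\bar z)\cap P_i(\bar z)$ for some $i$. By (iii), there are $W_0\in\mathcal W$ and an open neighborhood $O$ of $v$ in $Y_i$ such that $O\subseteq P_i(z')$ for all $z'\in D\cap(\bar z+3W_0)$. Since $T_i$ is l.s.c.,
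$$U=\{z\in D\cap(\bar z+W_0):\ T_i(z)\cap O\neq\emptyset\}$$
is an open neighborhood of $\bar z$ in $D$. Fix $W\in\mathcal W$ with $W\subseteq W_0$ and $z_W\in U$. For $z\in U$ we have $\emptyset\neq T_i(z)\cap O\subseteq R_i^W(z)$, so $\pi_if_W(z)\in R_i^W(z)$ by (1).

Now take $N=U\cap(z_W+W)$ in (2). We get a point $z'\in\operatorname{co}f_W(N)\subseteq D$ with $z'\in z_W+W$. Every $z\in N$ satisfies $z'\in z+2W$, and therefore $\pi_if_W(z)\in P_i(z')$. Taking convex combinations gives $\pi_iz'\in\operatorname{co}P_i(z')$, contrary to (iii). □

**Remark 3.1** When $I$ and $Y$ are singletons and $P_i$ has empty values, Theorem 3.1 is Himmelberg's fixed point theorem [4]. That theorem is thus proved here along the way. The general case costs only the choice (1) and Step 3.

We now obtain the inclusion and disclusion theorems of [2].

**Theorem 3.2** *Assume (i) and (ii) of Theorem 3.1 and, for every $i\in I$:*

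(iii) *$G_i$ is closed;*

(iv) *for all $(x,y)\in X\times Y$, the map $G_i(x,y,\cdot)$ is $\{0\}$-quasiconvex-like and $0\in G_i(x,y,y_i)$.*

*Then (SVIP1) has a solution.*

*Proof* Let $P_i(x,y)=\{v\in Y_i:0\notin G_i(x,y,v)\}$. Its graph is open by (iii). If $v^1,v^2\in P_i(x,y)$ and $v\in[v^1,v^2]$, then $G_i(x,y,v)$ lies in one of two sets that omit $0$. So $P_i(x,y)$ is convex, and by (iv) it omits $y_i$. Apply Theorem 3.1. □

**Theorem 3.3** *Assume (i) and (ii) of Theorem 3.1 and, for every $i\in I$:*

(iii) *$G_i$ has open graph;*

(iv) *for all $(x,y)\in X\times Y$, the map $G_i(x,y,\cdot)$ is $\{0\}$-quasiconvex and $0\notin G_i(x,y,y_i)$.*

*Then (SVDP) has a solution.*

*Proof* Let $P_i(x,y)=\{v\in Y_i:0\in G_i(x,y,v)\}$. Its graph is open by (iii). If $v^1,v^2\in P_i(x,y)$ and $v\in[v^1,v^2]$, then $G_i(x,y,v)$ includes one of two sets that contain $0$. So $P_i(x,y)$ is convex, and by (iv) it omits $y_i$. Apply Theorem 3.1. □

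**Remark 3.2** Theorems 3.2 and 3.3 contain Theorems 3.1 and 3.2 of [2], respectively. The latter also assume that $X_i$ and $Y_i$ are closed, that the values of $G_i$ are nonempty (respectively, different from $Z_i$), and that the solution set $Q_i(x)$ of the $i$-th auxiliary problem is convex.

The last assumption is a real restriction. Let $I$ and $X$ be singletons, and take
$$A(x,y)=X,\qquad T(x)=Y=[-1,1],\qquad G(x,y,v)=[\,y(v-y),\infty)\subseteq\mathbb R.$$
The hypotheses of Theorem 3.2 hold, but
$$Q(x)=\{y\in T(x):0\in G(x,y,v)\text{ for all }v\in T(x)\}=\{-1,0,1\}.$$

Inclusions between two sets are handled in the same way.

**Theorem 3.4** *Assume (i) and (ii) of Theorem 3.1.*

(a) *Suppose that each $G_i$ is l.s.c. and each $H_i$ is closed. Suppose also that, for all $i$ and $(x,y)$, the map $G_i(x,y,\cdot)$ is $\{0\}$-quasiconvex and $G_i(x,y,y_i)\subseteq H_i(x,y)$. Then (SVIP2) has a solution.*

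(b) *Suppose that each $H_i$ is l.s.c. and each $G_i$ is closed. Suppose also that, for all $i$ and $(x,y)$, the map $G_i(x,y,\cdot)$ is $\{0\}$-quasiconvex-like and $H_i(x,y)\subseteq G_i(x,y,y_i)$. Then (SVIP5) has a solution.*

*Proof* If $\Phi$ is l.s.c. and $\Psi$ is closed, then $\{s:\Phi(s)\not\subseteq\Psi(s)\}$ is open. Indeed, given $w\in\Phi(s)\setminus\Psi(s)$, some open neighborhood $U\times O$ of $(s,w)$ misses the graph of $\Psi$, and $\Phi(s')$ meets $O$ for all $s'$ near $s$.

In cases (a) and (b), respectively, let $P_i(x,y)$ be
$$\{v\in Y_i:G_i(x,y,v)\not\subseteq H_i(x,y)\}\qquad\text{or}\qquad\{v\in Y_i:H_i(x,y)\not\subseteq G_i(x,y,v)\}.$$
By the preceding observation, $P_i$ has open graph. A non-inclusion persists when its left side grows or its right side shrinks, so the assumption on $G_i(x,y,\cdot)$ makes $P_i(x,y)$ convex. Finally, $y_i\notin P_i(x,y)$ by hypothesis. Apply Theorem 3.1. □

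**Remark 3.3** Parts (a) and (b) contain Theorems 3.3 and 3.5 of [2]. In particular, the requirement there that $G_i$ and $H_i$ be affine in $y$ can be dropped.

## 4 Application to a bilevel problem

The solution set in Theorem 3.1 is compact, so one can optimize over it.

**Theorem 4.1** *Under the hypotheses of Theorem 3.1, let $M$ be the set of feasible $(x,y)$ with $T_i(x)\cap P_i(x,y)=\emptyset$ for all $i\in I$. Then $M$ is nonempty and compact. Hence every lower semicontinuous function $h:X\times Y\to\mathbb R$ attains its minimum on $M$.*

*Proof* Theorem 3.1 gives $M\ne\emptyset$. In the notation of its proof, the feasible points form a closed subset of $K$, because $F$ is closed. Each set $\{z:T_i(z)\cap P_i(z)\neq\emptyset\}$ is open, since with any point $\bar z$ it contains the neighborhood $U$ constructed as in Step 3. Removing these open sets from the feasible set leaves $M$, which is therefore compact. □

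**Corollary 4.1** *Assume (i) and (ii) of Theorem 3.1. For $i\in I$, let $\varphi_i:X\times Y\times Y_i\to\mathbb R$ be continuous, and quasiconvex in its last variable. Then every lower semicontinuous $h:X\times Y\to\mathbb R$ attains its minimum on the set of feasible $(x,y)$ such that, for each $i$, the point $y_i$ minimizes $\varphi_i(x,y,\cdot)$ on $T_i(x)$.*

*Proof* The map $P_i(x,y)=\{v\in Y_i:\varphi_i(x,y,v)<\varphi_i(x,y,y_i)\}$ has open graph and convex values, and $y_i\notin P_i(x,y)$. Apply Theorem 4.1. □

## References

1. Lin, L.J.: Systems of generalized quasivariational inclusions problems with applications to variational analysis and optimization problems. J. Global Optim. **38**, 21–39 (2007)
2. Lin, L.J., Wang, S.Y., Chuang, C.S.: Existence theorems of systems of variational inclusion problems with applications. J. Global Optim. **40**, 751–764 (2008)
3. Fan, K.: A generalization of Tychonoff's fixed point theorem. Math. Ann. **142**, 305–310 (1961)
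4. Himmelberg, C.J.: Fixed points of compact multifunctions. J. Math. Anal. Appl. **38**, 205–207 (1972)
5. Inoan, D.: Factorization of quasi-variational relations systems. arXiv:1306.0143 (2013)
6. Yang, M.G., Xu, J.P., Huang, N.J.: Systems of generalized quasivariational inclusion problems with applications in $L\Gamma$-spaces. Fixed Point Theory Appl. **2011**, Article ID 561573 (2011)
7. Shafer, W., Sonnenschein, H.: Equilibrium in abstract economies without ordered preferences. J. Math. Econom. **2**, 345–348 (1975)
8. Ionescu Tulcea, C.: On the approximation of upper semi-continuous correspondences and the equilibriums of generalized games. J. Math. Anal. Appl. **136**, 267–289 (1988)
9. Tan, K.K., Yuan, X.Z.: Approximation method and equilibria of abstract economies. Proc. Amer. Math. Soc. **122**, 503–510 (1994)
10. Cromme, L.J., Diener, I.: Fixed point theorems for discontinuous mapping. Math. Program. **51**, 257–267 (1991)
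11. Park, S.: Fixed point theorems in locally G-convex spaces. Nonlinear Anal. **48**, 869–879 (2002)
12. Gale, D., Mas-Colell, A.: An equilibrium existence theorem for a general model without ordered preferences. J. Math. Econom. **2**, 9–15 (1975)
13. Reny, P.J.: On the existence of pure and mixed strategy Nash equilibria in discontinuous games. Econometrica **67**, 1029–1056 (1999)
14. Aliprantis, C.D., Border, K.C.: Infinite Dimensional Analysis, 3rd edn. Springer, Berlin (2006)
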